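# Learning Preferences from Unbalanced Data: A Low-Degree Barrier at Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a bounded $m\times m\times n$ tensor of fixed slice rank from noisy entries, each observed at most once and with an arbitrary probability. Error is averaged over the sampling pattern. For $n\le m$, and up to logarithms, exhaustive search reaches squared error $\varepsilon$ from $m/(n\varepsilon)$ observations per slice on every pattern. We prove that estimators of polylogarithmic degree need $m/(\sqrt n\,\varepsilon^{2-\gamma})$ on some patterns. This holds for every $\gamma>0$, when $1/\varepsilon$ is a sufficiently small power of $m$ and $n$ is at most such a power. It applies even to a single matrix of rank one, where the slow rate of max-norm regularization is therefore essentially optimal under the low-degree heuristic. A semidefinite program matches the exponents of $m$, $n$ and $\varepsilon$. We also show that the extra factor $1/\varepsilon$ disappears when at least order $\varepsilon^{-2}$ slices share one known sampling pattern.

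## A. Introduction and survey of guarantees

Farias and Li (2019) model $n$ kinds of user-item interaction as a tensor of slice rank $r$, and ask how much data each slice requires. Counting parameters gives the target $r^2+mr/n$. Their completion guarantee assumes uniform sampling and contains a term for unbalanced noise. In their experiments, both slice learning and a convex benchmark deteriorate as the imbalance grows.

Interaction data is rarely balanced, and the parameter count is attainable without any balance if computation is free. We ask whether efficient algorithms must pay for imbalance, and whether side information can reduce that cost. Table 1 gives our answers.

| Pattern | Method | Per-slice observations |
|---|---|---|
| Any | Exhaustive search (Proposition 1) | $m/(n\varepsilon)$ |
| Uniform | Nuclear norm on each slice | $m/\varepsilon$ |
| Any | Max-norm on each slice | $m/\varepsilon^2$ |
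| Worst case | **Low-degree lower bound (Theorem 1)** | $m/(\sqrt n\,\varepsilon^{2-\gamma})$ |
| Any | Semidefinite program (Theorem 2) | $m/(\sqrt n\,\varepsilon^2)$ |
| Shared and known, $n\gtrsim\varepsilon^{-2}$ | Pooling (Theorem 3) | $m/(\sqrt n\,\varepsilon)$ |

**Table 1:** Data required for squared error $\varepsilon$ at fixed rank and $n\le m$, ignoring logarithms. The lower bound holds in the range stated in Theorem 1.

Work on noisy matrix completion has produced two kinds of guarantee. *Fast* rates, with $1/\varepsilon$, are known for uniform sampling (Koltchinskii et al. (2011)), product sampling (Negahban and Wainwright (2012)) and nearly uniform sampling (Klopp (2014)). For arbitrary sampling, the max-norm gives the *slow* rate, with $1/\varepsilon^2$ (Srebro and Shraibman (2005), Cai and Zhou (2016)). The slow rate is minimax over a max-norm ball, but that ball contains matrices of high rank. This leaves open whether the fast rate is efficiently attainable at bounded rank.

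Existing hardness results do not decide the question. Gillis and Glineur (2011) and Hardt et al. (2014) treat worst-case inputs and require a low-rank output. Barak and Moitra (2016) give evidence for a barrier in the dimension of a uniformly sampled tensor, which is the source of our factor $\sqrt n$ and is absent for matrices. Foster and Risteski (2019) obtain fast rates for tensors under uniform sampling. The nearest analogue of our result is the gap between fast and slow rates in sparse regression (Zhang et al. (2014)).

To our knowledge, Theorem 1 is the first lower bound of this kind for prediction in bounded-rank matrix completion. It is our main result. It concerns polynomial estimators in the sense of Schramm and Wein (2022), and for these it is unconditional.

## B. Model and results

A tensor $M\in[-1,1]^{m\times m\times n}$ has slice rank at most $r$ if $M^k=US^kV^\top$ for all $k$, with $U,V\in\mathbb R^{m\times r}$. We assume this throughout, with $r\le m$ known.

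Each entry $e=(i,j,k)$ has an independent label $X_e\in[-1,1]$ with mean $M_e$. Independently, $e$ belongs to the observed set $\Omega$ with probability $p_e$. We call $p$ the *pattern* and define
$$N=\sum_e p_e,\qquad \mathrm{MSE}(\hat M)=\frac1N\sum_e p_e\,\mathsf E(\hat M_e-M_e)^2 .$$
Thus $N/n$ is the expected number of observations per slice. We write $\Lambda=\log(2mn)$, and $\lesssim$ hides an absolute constant.

**Proposition 1.** *There is an estimator, not necessarily efficient, with $\mathrm{MSE}\lesssim\Lambda(mr+nr^2)/N$ on every pattern.*

An estimator has *degree $D$* if each $\hat M_e$ is a polynomial of degree at most $D$ in the observed labels. Its coefficients may depend arbitrarily on $p$ and $\Omega$, and its output need not have low rank.

**Theorem 1.** *For every $\gamma\in(0,1)$ and integer $K\ge1$ there is $c>0$ with the following property. Fix $\alpha\in(0,c]$, and put $\varepsilon=m^{-\alpha}$ and $D=\lceil\log^Km\rceil$. For all large $m$ and all $1\le n\le m^c$, there are a set of entries $\mathcal E$ and a distribution on tensors of slice rank one such that the pattern $p=\frac12\mathbf 1_{\mathcal E}$ has*
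$$N\ge m\sqrt n\,\varepsilon^{-2+\gamma},$$
*and, with labels in $\{\pm1\}$:*

*(a) Every estimator of degree $D$ has $\mathrm{MSE}\ge\varepsilon$ on average over $M$.*

*(b) Let $\mathbb P$ be the law of all the labels on $\mathcal E$, and $\mathbb Q$ the law of independent fair signs. Uniformly over polynomials $h$ of degree at most $2D$,*
$$|\mathsf E_{\mathbb P}h-\mathsf E_{\mathbb Q}h|\le o(1)\,(\mathsf E_{\mathbb Q}h^2)^{1/2}.$$

On this pattern Proposition 1 gives error $O(\Lambda\varepsilon^{2-\gamma}/\sqrt n)$. The gap is therefore polynomial in $m$, even when $n=1$.

**Corollary 1.** *In the setting of Theorem 1, a polynomial-time estimator with average $\mathrm{MSE}\le\varepsilon$ yields a polynomial-time test that, given $\mathcal E$, distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

The low-degree heuristic (Hopkins (2018)) reads part (b), with $K\ge2$, as evidence that no such test exists. If that is right for these distributions, then for no fixed $\theta>1/2$ can a polynomial-time estimator guarantee error $m^{o(1)}(m\sqrt n/N)^\theta$ on all patterns. The exponent $1/2$ is attainable.

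**Theorem 2.** *There is a polynomial-time estimator, which does not use $p$, such that on every pattern*
$$\mathrm{MSE}\lesssim r\Lambda\sqrt{(n+m\sqrt n)/N}.$$

In the pattern of Theorem 1, no user-item pair appears in two slices. When the slices are sampled alike, side information does more.

**Theorem 3.** *Suppose $n\le m$ and that $p_{(i,j,k)}=p_{ij}$ is known and does not depend on $k$. There is a polynomial-time estimator with*
$$\mathrm{MSE}\lesssim r^{5/2}\left(\Lambda^2\,\frac{m\sqrt n}{N}+\frac1{\sqrt n}\right).$$

## C. Proof of Proposition 1

We begin with a standard normalization. Write $\|B\|_{\max}$ for the minimum, over factorizations $B=LR^\top$, of the largest row norm of $L$ times the largest row norm of $R$.

**Lemma 1.** *We can write $M^k_{ij}=u_i^\top S^kv_j$ with $|u_i|,|v_j|\le1$ and $\|S^k\|_F\le r$. Moreover $\|M^k\|_{\max}\le\sqrt r$.*

*Proof of Lemma 1.* Take $U,V$ with full column ranks $r_1,r_2\le r$. By John's ellipsoid theorem, there is a basis in which $|u_i|\le1$ and $\sum_i\lambda_iu_iu_i^\top=I/r_1$ for some probability vector $\lambda$. Choose a basis and weights $\lambda'$ for the $v_j$ in the same way. Then
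$$\frac{\|S^k\|_F^2}{r_1r_2}=\sum_{i,j}\lambda_i\lambda'_j(M^k_{ij})^2\le1,\qquad \frac{|S^{k\top}u_i|^2}{r_2}=\sum_j\lambda'_j(M^k_{ij})^2\le1.\quad\blacksquare$$

By Lemma 1, the model has a $1/(m^2n)$-net in the entrywise norm of log-cardinality $\lesssim\Lambda(mr+nr^2)$. Run least squares over this net. This minimizes
$$\mathcal L(M')=\sum_{e\in\Omega}\left[(X_e-M'_e)^2-(X_e-M_e)^2\right],$$
and the minimum is at most $4$. For fixed $M'$, this is a sum of independent bounded terms with total mean $\Delta^2=\sum_ep_e(M'_e-M_e)^2$ and variance at most $16\Delta^2$. If $\Delta^2\ge8$, Bernstein's inequality gives $\Pr(\mathcal L(M')\le4)\le e^{-c_0\Delta^2}$ for an absolute $c_0>0$. A union bound and integration of the tail finish the proof. ∎

## D. Proofs of Theorem 1 and Corollary 1

The hard tensor is supported on a hidden set of users $R$ and a hidden set of items $S$ that the pattern rarely pairs. Only about an $\varepsilon$ fraction of the observations fall in $R\times S$, and the rest are pure noise. An algorithm that knew this rectangle could discard the rest.

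In the first step we build superpolynomially many such rectangles, for which a typical intersection of two has operator norm about $\varepsilon^2$. In the second step we turn them into a pattern whose low-degree moments are controlled by that norm.

Put $w=K+2$. In this section $C$ denotes constants that depend only on $w$. We choose a small $u>0$ depending on $w$ and $\gamma$, then choose $c$, and finally let $m\to\infty$. Set
$$b=\left\lfloor\frac{(1-2u)\log(1/\varepsilon)}{u^4w}\right\rfloor,\qquad t=wb,\qquad a=u^4t .$$
Then $t$ is of order $\log m$, and $e^{-a}$ is within a constant factor of $\varepsilon^{1-2u}$.

### D.1. Step 1: A Large Family of Rare Rectangles

Let $\pi$ be the standard Gaussian measure on $\mathbb R^t$, and let $P_v$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$. Let $\mu$ be the law of the pair
$$(x,y)=(x,\;e^{-u^2}x+\sigma\zeta),\qquad\sigma^2=1-e^{-2u^2},$$
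where $x,\zeta\sim\pi$ are independent. Its transition operator is $P=P_{u^2}$. We use two standard facts (see Boucheron et al. (2013)):

- The logarithmic Sobolev inequality: $\mathrm{Ent}_\pi(h^2)\le2\mathsf E|\nabla h|^2$.
- Gaussian concentration: $\log\mathsf Ee^{V}\le\mathsf EV+L^2/2$ for every $L$-Lipschitz $V$.

**Hidden functions.** Write $x=(x^1,\dots,x^w)$ with $x^l\in\mathbb R^b$. Let $\mathcal G$ be the set of order-$w$ sign tensors $f\in\{\pm1\}^{b^w}$ of spectral norm at most $C\sqrt b$. The spectral norm is at most twice its maximum over a product of $1/(2w)$-nets of the unit sphere, each of size at most $(1+4w)^b$. By Hoeffding's inequality, $\mathcal G$ contains at least half of all sign tensors once $C$ is large.

Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $f\in\mathcal G$, define the truncated spin-glass Hamiltonian
$$F_f(x)=\chi(|x|^2/t)\;b^{-(w-1)/2}\,\langle f,\,x^1\otimes\cdots\otimes x^w\rangle .$$
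Multilinearity and the spectral norm bound give, everywhere,
$$|F_f|\le Ct,\qquad|\nabla F_f|\le C\sqrt t,\qquad\|\nabla^2F_f\|\le C.\tag{1}$$
The cutoff acts on a set of exponentially small measure. Computing without it, we find
$$\mathsf E\langle\nabla F_f,\nabla F_{f'}\rangle=t\,\omega(f,f')+o(1),\qquad\omega(f,f')=\langle f,f'\rangle/b^w .\tag{2}$$
For independent uniform $f,f'\in\mathcal G$, Hoeffding's inequality gives
$$\Pr(\omega(f,f')>u)\le4e^{-u^2b^w/2}.\tag{3}$$

**Cells.** Partition $\mathbb R^t$ into the grid cubes of side $u^4$ that meet the ball of radius $\sqrt{3t}$, together with one outer cell. Each $F_f$ vanishes on the outer cell, and varies by at most $Cu^4t$ on every cell. There is a constant $\beta=\beta(u)$ such that every cell has measure at least $e^{-\beta t}$. In particular there are at most $e^{\beta t}$ cells.

**Lemma 2.** *For each $f\in\mathcal G$ there are unions of cells $R_f,S_f$ such that $\mu(R_f\times S_f)\ge e^{-a-o(t)}$, uniformly in $f$, and*
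$$u\,(F_f(x)-F_f(y))\ge2a(1-Cu)\qquad\text{for all }x\in R_f,\ y\in S_f.\tag{4}$$

*Proof of Lemma 2.* Write $F=F_f$ and $\kappa=u\sigma^2$. Draw $(x,y)\sim\mu$, set $y'=y-\kappa\nabla F(x)$, and let $\mu'$ be the law of $(x,y')$. We have $\mathsf EF(x)=\mathsf EF(y)$ and $\mathsf E|x-y|\le2u\sqrt t$. Taylor's theorem, (1) and (2) give
$$\mathsf E[F(x)-F(y')]\ge\kappa\,\mathsf E\langle\nabla F(y),\nabla F(x)\rangle-C\kappa^2t\ge2u^3t(1-Cu).$$
By (1), $F(x)-F(y')$ is a $C\sqrt t$-Lipschitz function of $(x,\zeta)$. After enlarging $C$, it exceeds $\Theta=2u^3t(1-Cu)$ with probability $1-o(1)$.

The log-likelihood ratio at this point is
$$\log\frac{d\mu'}{d\mu}(x,y')=\frac{u^2\sigma^2}{2}|\nabla F(x)|^2-u\sigma\langle\zeta,\nabla F(x)\rangle .$$
Its mean is at most $a+o(1)$. Its variance is $O(t)$, because $|\nabla F|^2$ is $C\sqrt t$-Lipschitz. So it is at most $a+t^{2/3}$ with probability $1-o(1)$. Changing measure yields
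$$\mu\{F(x)-F(y)\ge\Theta\}\ge e^{-a-o(t)}.$$

The integer $\lfloor F(x)\rfloor$ takes $O(t)$ values, so the same bound holds with $\lfloor F(x)\rfloor$ fixed at some value $\theta$. Let $R_f$ be the union of the cells meeting $\{F\ge\theta\}$, and $S_f$ the union of those meeting $\{F\le\theta+1-\Theta\}$. On $R_f\times S_f$ we have $F(x)-F(y)\ge\Theta-1-Cu^4t$, which gives (4). ∎

For $f,f'\in\mathcal G$, define a matrix indexed by cells $I,J$:
$$T_{f,f'}(I,J)=\frac{\mu(I\times J)}{\sqrt{\pi(I)\pi(J)}}\;\mathbf 1\{I\subseteq R_f\cap R_{f'},\ J\subseteq S_f\cap S_{f'}\}.$$
This is a compression of $P$, so its norm is at most $1$. The next lemma produces the exponent $2$ in Theorem 1. Its proof uses the exponential conjugation of Davies (1987).

**Lemma 3.** *If $\omega(f,f')\le u$, then $\|T_{f,f'}\|\le e^{-2a(1-Cu)}$.*

*Proof of Lemma 3.* Let $G=F_f+F_{f'}$. By (4), the indicator of the intersection of the two rectangles is at most $e^{-4a(1-Cu)}e^{uG(x)}e^{-uG(y)}$. Since $P$ has a nonnegative kernel,
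$$\|T_{f,f'}\|\le e^{-4a(1-Cu)}\,\|e^{uG}Pe^{-uG}\|_{L^2(\pi)\to L^2(\pi)}.\tag{5}$$
For smooth compactly supported $h$, put $h_v=e^{uG}P_v(e^{-uG}h)$ and $V=u^2|\nabla G|^2$. Integration by parts gives
$$\tfrac12\tfrac{d}{dv}\mathsf Eh_v^2=-\mathsf E\langle\nabla(e^{uG}h_v),\nabla(e^{-uG}h_v)\rangle=-\mathsf E|\nabla h_v|^2+\mathsf E[Vh_v^2].$$
The variational formula for entropy and the logarithmic Sobolev inequality give
$$\mathsf E[2Vh_v^2]\le\mathrm{Ent}_\pi(h_v^2)+\mathsf Eh_v^2\,\log\mathsf Ee^{2V}\le2\mathsf E|\nabla h_v|^2+\mathsf Eh_v^2\,\log\mathsf Ee^{2V}.$$
Hence $\|h_v\|_2\le\exp(\frac v2\log\mathsf Ee^{2V})\|h\|_2$.

By (1), $V$ is $Cu^2\sqrt t$-Lipschitz. By (2), $\mathsf EV\le2u^2t(1+u)+o(1)$. Gaussian concentration therefore gives $\frac12\log\mathsf Ee^{2V}\le2u^2t(1+Cu)$. Taking $v=u^2$ bounds the last norm in (5) by $e^{2a(1+Cu)}$. ∎

Since $aD=O(\log^{K+1}m)$ while $b^w$ is of order $\log^{K+2}m$, the probability in (3) is at most $e^{-4aD}$. Consequently
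$$\mathsf E_{f,f'}\|T_{f,f'}\|^\ell\le2e^{-2a(1-Cu)\ell},\qquad1\le\ell\le2D.\tag{6}$$

### D.2. Step 2: The Pattern and Its Moments

Let $d=\sqrt n\,\varepsilon^{-2+\gamma/2}$ and $g=\lceil\beta/u^5\rceil$, so that $e^{\beta t/g}\le e^{ua}$. We have $t\le cu^{-4}\log m$ and $d\le m^{3c}$. Choose $c$ small enough that
$$e^{\beta t}d^{\,g}\le m^{1/3}.\tag{7}$$

Assign $\lfloor m\pi(I)\rfloor\ge m\pi(I)/2$ users to each cell $I$, and the same number of items. Leftover users and items are never observed. Build $\mathcal E$ at random as follows.

1. Join a user $i$ in cell $I$ to an item $j$ in cell $J$ independently with probability
$$q_{ij}=\frac dm\cdot\frac{\mu(I\times J)}{\pi(I)\pi(J)},$$
which is at most $1$ by (7).
2. Delete every edge that lies on a cycle of length less than $g$.
3. Place each remaining edge in one slice, chosen independently and uniformly.

To draw the tensor, take $f$ uniform in $\mathcal G$ and independent fair signs $z_i,z'_j,s_k$. Identifying users and items with their cells, set
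$$M^k_{ij}=\tfrac12\,s_k\cdot z_i\mathbf 1\{i\in R_f\}\cdot z'_j\mathbf 1\{j\in S_f\}.$$
This tensor has slice rank one. Define
$$W_\ell=\sum_{H\subseteq\mathcal E,\ |H|=\ell}\Big(\mathsf E_{\mathbb P}\prod_{e\in H}X_e\Big)^2 .$$

**Lemma 4.** *If $u$ is small enough, then with probability $1-o(1)$ the set $\mathcal E$ satisfies:*

*(i) $md/8\le|\mathcal E|\le2md$;*

*(ii) $\sum_{e\in\mathcal E}M_e^2\ge\varepsilon^{1-u}|\mathcal E|$ for every possible $M$;*

*(iii) $W_\ell\le\varepsilon^{\gamma\ell/8}$ for $1\le\ell\le2D$.*

*Proof of Lemma 4.* Sum $\prod q_{ij}$ over the cycles of length $L$ inside $(R_f\cap R_{f'})\times(S_f\cap S_{f'})$. A cell $I$ holds at most $m\pi(I)$ users and as many items, so this sum is at most
$$d^L\operatorname{tr}\big[(T_{f,f'}T_{f,f'}^\top)^{L/2}\big]\le e^{\beta t}\,(d\,\|T_{f,f'}\|)^L.\tag{8}$$
Without the restriction to rectangles, the same calculation gives $e^{\beta t}d^L$. By (7) and Markov's inequality, at most $\sqrt m$ edges are deleted, with probability $1-o(1)$.

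Before deletion, the expected number of edges lies between $md/4$ and $md$. By Lemma 2, the expected number in each $R_f\times S_f$ is at least $md\,\varepsilon^{1-2u+o(1)}\ge m$. Chernoff bounds and a union bound over the at most $2^{b^w}$ choices of $f$ prove (i) and (ii).

For (iii), note that $\mathsf E_{\mathbb P}\prod_{e\in H}X_e=\mathsf E\prod_{e\in H}M_e$. The random signs make this zero unless every user, item and slice occurs an even number of times in $H$. In that case its square is at most
$$\Pr_{f,f'}\big(\text{all edges of }H\text{ lie in }(R_f\cap R_{f'})\times(S_f\cap S_{f'})\big).$$

Now average over $\mathcal E$. A fixed graph with $\ell$ edges is present with probability at most $\prod q_{ij}$. Its slice assignments pair up with probability at most $(\ell-1)!!\,n^{-\ell/2}\le(\ell/n)^{\ell/2}$. If it has even degrees and survives the deletion, it is an edge-disjoint union of at most $\ell/g$ cycles. There are at most $2^\ell$ possible lists of cycle lengths. Applying (8) to each cycle, and then (6), gives
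$$\mathsf EW_\ell\le2^\ell(\ell/n)^{\ell/2}\,e^{\beta t\ell/g}\,d^\ell\,\mathsf E\|T_{f,f'}\|^\ell\le2\big(2\sqrt{2D}\;\varepsilon^{\gamma/2-Cu}\big)^\ell .$$
Choose $u$ with $Cu\le\gamma/8$. Since $D$ is polylogarithmic, $\mathsf EW_\ell\le\varepsilon^{\gamma\ell/4}$ for large $m$. By Markov's inequality, (iii) fails with probability at most $\sum_{\ell\ge1}\varepsilon^{\gamma\ell/8}=o(1)$. ∎

### D.3. Final Steps

Fix a set $\mathcal E$ as in Lemma 4. Part (i) gives $N=|\mathcal E|/2\ge m\sqrt n\,\varepsilon^{-2+\gamma}$. Expanding $h$ in the Fourier basis of $\{\pm1\}^{\mathcal E}$ and applying Cauchy–Schwarz gives part (b) of the theorem, because $\sum_{\ell=1}^{2D}W_\ell=o(1)$.

For part (a), we first compare second moments. Hypercontractivity on the cube (O'Donnell (2014)) gives two bounds, with norms taken under $\mathbb Q$:

- The degree-$\ell$ part of any $\varphi$ has $L^2$ norm at most $\eta^{-\ell/2}\|\varphi\|_{1+\eta}$, for $0<\eta\le1$.
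- If $h$ has degree at most $D$, then $\|h\|_{2+2\eta}^2\le(1+2\eta)^D\|h\|_2^2$.

Take $\varphi=h^2$ and $\eta=1/D$. For every $h$ of degree at most $D$,
$$|\mathsf E_{\mathbb P}h^2-\mathsf E_{\mathbb Q}h^2|\le e^2\sum_{\ell=1}^{2D}(W_\ell D^\ell)^{1/2}\;\mathsf E_{\mathbb Q}h^2=o(1)\,\mathsf E_{\mathbb Q}h^2.\tag{9}$$

Let $\hat M$ have degree $D$, and condition on $\Omega$. Sums below run over $e\in\mathcal E\setminus\Omega$. Put $Z=\sum\hat M_eX_e$, a polynomial of degree at most $D+1$. It satisfies
$$\mathsf E_{\mathbb P}Z=\sum\mathsf E[\hat M_eM_e],\qquad\mathsf E_{\mathbb Q}Z=0,\qquad\mathsf E_{\mathbb Q}Z^2=\sum\mathsf E_{\mathbb Q}\hat M_e^2 .$$
Write $B^2=\sum\mathsf E_{\mathbb P}\hat M_e^2$. By part (b) and (9), $\mathsf E_{\mathbb P}Z\le B$ for large $m$. Therefore
$$\sum\mathsf E(\hat M_e-M_e)^2\ge\sum\mathsf EM_e^2-2B+B^2\ge\sum\mathsf EM_e^2-1 .$$
Averaging over $\Omega$ and using (ii) gives $\mathrm{MSE}\ge\frac12\varepsilon^{1-u}-1/|\mathcal E|\ge\varepsilon$. This proves Theorem 1.

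For Corollary 1, the test draws $\Omega$ itself, runs the estimator on those labels, clips the output to $[-1,1]$, and reports $\mathbb P$ if $Z\ge\varepsilon|\mathcal E|$. Note that $\sqrt{|\mathcal E|}=o(\varepsilon|\mathcal E|)$. Under $\mathbb Q$, $Z$ has mean zero and variance at most $|\mathcal E|$.

Under $\mathbb P$, $Z=\sum\hat M_eM_e+O_P(\sqrt{|\mathcal E|})$. Write $\|\cdot\|_{\mathcal E}$ for the Euclidean norm on $\mathcal E$. By (ii) and Markov's inequality, $\|\hat M-M\|_{\mathcal E}=o_P(\|M\|_{\mathcal E})$. The held-out entries carry a fraction $\frac12+o_P(1)$ of $\|M\|_{\mathcal E}^2$. Hence $Z\ge\|M\|^2_{\mathcal E}/3\ge\varepsilon|\mathcal E|$ with probability $1-o(1)$. ∎

## E. Proofs of Theorems 2 and 3

Both proofs use the following inequality (Tropp (2016)). If $Z_h$ are independent centered matrices with dimensions polynomial in $mn$, and $\nu=\max\{\|\sum\mathsf EZ_hZ_h^\top\|,\|\sum\mathsf EZ_h^\top Z_h\|\}$, then
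$$\mathsf E\Big\|\sum_hZ_h\Big\|\lesssim\sqrt{\Lambda\nu}+\Lambda\big(\mathsf E\max_h\|Z_h\|^2\big)^{1/2}.\tag{10}$$
The convex programs below need only be solved to constant additive accuracy.

### E.1. Arbitrary Patterns

The argument adapts the pairing and reweighting used to refute semirandom constraint satisfaction problems (Abascal et al. (2021), Hsieh et al. (2023)).

For a matrix $Q$ with rows $(i,j)$ and columns $(i',j')$, let $\tilde Q$ be its rearrangement with rows $(i,i')$ and columns $(j,j')$. Let $\mathcal F$ be the set of $M'\in[-1,1]^{m\times m\times n}$ for which some $Q$ satisfies
$$\|\tilde Q\|_{\max}\le1,\qquad\operatorname{vec}(M'^k)\operatorname{vec}(M'^k)^\top\preceq r^2Q\quad\text{for all }k.$$
Lemma 1 shows that $M\in\mathcal F$, with $Q=\langle u_i,u_{i'}\rangle\langle v_j,v_{j'}\rangle$. The estimator is least squares over $\mathcal F$, which is a semidefinite program. By symmetrization and contraction, with independent fair signs $\xi_e$,
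$$N\cdot\mathrm{MSE}\lesssim1+\mathsf E\sup_{M'\in\mathcal F}\sum_{e\in\Omega}\xi_eM'_e.\tag{11}$$

Condition on a nonempty $\Omega$ and let $\tau=\lceil|\Omega|/n\rceil$. Divide the observed entries of each slice into groups of size at most $\tau$, using at most $2n$ groups in all. Within a group, let $a_i$ and $b_j$ count the entries in row $i$ and column $j$. Split each group in two according to whether $a_i\ge b_j$.

Each of the resulting parts $h$ keeps the counts $a^h,b^h$ of its group. Let $G_h$ be the $m\times m$ matrix holding its signs $\xi_e$, and let $G'_h$ be an independent copy. Cauchy–Schwarz over the at most $4n$ parts, followed by decoupling of the off-diagonal terms, bounds the conditional expectation of the supremum by a constant times
$$r\sqrt n\,\Big(|\Omega|+\mathsf E\sup_Q\Big|\Big\langle\tilde Q,\sum_hG_h\otimes G'_h\Big\rangle\Big|\Big)^{1/2}.\tag{12}$$

Put $\delta=n\tau^2/m^2$ and define diagonal matrices
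$$D_1(i,i')=\delta+\sum_ha_i^ha_{i'}^h,\qquad D_2(j,j')=\delta+\sum_hb_j^hb_{j'}^h .$$
Both have trace at most $5n\tau^2$. Let $Z_h=D_1^{-1/2}(G_h\otimes G'_h)D_2^{-1/2}$. Factoring $\tilde Q$ shows that the inner product in (12) is at most $5n\tau^2\|\sum_hZ_h\|$.

Since $\mathsf EG_hG_h^\top\preceq\operatorname{diag}(a^h)$, and similarly for columns, we have $\nu\le1/\delta$. For a part with $a_i\ge b_j$, ignoring empty rows,
$$\|Z_h\|\le\delta^{-1/2}\,\|\operatorname{diag}(a^h)^{-1/2}G_h\|\;\|\operatorname{diag}(a^h)^{-1/2}G'_h\|.$$
In each of these two normalized matrices, the variances sum to at most $1$ along every row and every column. By the matrix Rademacher tail bound, each norm exceeds $x$ with probability at most $2me^{-x^2/2}$. The other parts are handled by transposition.

Now (10) gives $\mathsf E\|\sum_hZ_h\|\lesssim\Lambda^2\delta^{-1/2}$, so (12) is $\lesssim r\Lambda\sqrt{(|\Omega|+n)(n+m\sqrt n)}$. Averaging over $\Omega$ proves Theorem 2 when $N\ge n$. For $N<n$ the claim is trivial. ∎

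### E.2. A Shared Pattern

Let $s=N/n$ and $\bar r=\min(r^2,n)$. Let $Y$ equal $X$ on $\Omega$ and zero elsewhere. We first learn which combinations of slices carry the signal, and then estimate those combinations.

**Learning the combinations.** Let $A$ have rows indexed by slices, columns indexed by the pairs with $p_{ij}\ge1/(m\sqrt n)$, and entries $Y^k_{ij}/\sqrt{p_{ij}}$. Write $A=A_0+Z$ with $A_0=\mathsf EA$. The matrix $A_0$ has rank at most $\bar r$. The entries of $Z$ are independent with variance at most $1$.

Let $\Pi$ project onto the top $\bar r$ eigenvectors $w_1,\dots,w_{\bar r}$ of
$$AA^\top-\operatorname{diag}(AA^\top)=A_0A_0^\top+A_0Z^\top+ZA_0^\top+\Gamma,$$
where this identity defines $\Gamma$.

The off-diagonal part of $\Gamma$ is the sum of $zz^\top-\operatorname{diag}(zz^\top)$ over the columns $z$ of $Z$. For this sum $\nu\le m^2n$. If the pair $(i,j)$ is observed in $N_{ij}$ slices, its column has $|z|^2\le2N_{ij}/p_{ij}+2n$. Binomial tail bounds give $(\mathsf E\max|z|^4)^{1/2}\lesssim\Lambda m\sqrt n$. Finally, $|\Gamma_{kk}|$ is at most $s$ plus twice the number of observations in slice $k$. By (10),
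$$\mathsf E\|\Gamma\|\lesssim\Lambda^2m\sqrt n+s .$$

Let $\rho=\|(I-\Pi)A_0\|_F$, and let $\Pi'$ project onto the row space of $A_0$. Comparing $\Pi$ with a rank-$\bar r$ projection whose range contains that of $A_0$ gives
$$\rho^2\le2\rho\|Z\Pi'\|_F+2\bar r\|\Gamma\| .$$
Since $\mathsf E\|Z\Pi'\|_F^2\le n\bar r$, we obtain $\mathsf E\rho^2\lesssim r^2(\Lambda^2m\sqrt n+s)$. The omitted pairs add at most $m\sqrt n$ to the $p$-weighted squared error of this projection.

**Estimating the combinations.** Put $B_l=\sum_kw_{lk}M^k$ and $Y_l=\sum_kw_{lk}Y^k$. The matrix $B_l$ has rank at most $r$ and entries at most $\sqrt n$ in absolute value. By Lemma 1, $\|B_l\|_{\max}\le\sqrt{rn}$. Let $\hat B_l$ minimize $\sum p_{ij}B_{ij}^2-2\langle Y_l,B\rangle$ over this max-norm ball. By optimality and Grothendieck's inequality,
$$\sum_{i,j}p_{ij}(\hat B_l-B_l)_{ij}^2\lesssim\sqrt{rn}\;\sup_{|w|=1,\ x,y\in\{\pm1\}^m}\ \sum_{i,j,k}w_kx_iy_j\,(Y-\mathsf EY)^k_{ij}.$$
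For fixed $w,x,y$, the last sum has bounded independent terms and variance at most $s$. Bernstein's inequality, with a union bound over the signs and a $\frac12$-net for $w$, bounds the expected supremum by a constant times $\sqrt{sm}+m$. Here we used $n\le m$.

Output $\hat M^k=\sum_lw_{lk}\hat B_l$. The projection error and the estimation error are orthogonal, so
$$N\cdot\mathrm{MSE}\lesssim r^2(\Lambda^2m\sqrt n+s)+r^{5/2}\big(\sqrt{Nm}+m\sqrt n\big).$$
Theorem 3 follows from $\sqrt{Nm}\le m\sqrt n+N/\sqrt n$. ∎

## F. Commentary on the Lower Bound

Theorems 1 and 3 can apply to the same $m$, $n$ and $\varepsilon$. At equal data volume, sources recorded on a common pattern then allow efficient recovery, while sources recorded on disjoint sets of pairs can defeat every estimator of degree $D$. Proposition 1 makes no distinction between the two cases.

The lower bound has three limits.

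- Its extension to all polynomial-time algorithms rests on the low-degree heuristic, which is known to fail for some problems (Holmgren and Wein (2021)). We have no reduction from a standard hardness assumption. Since $f$ has polylogarithmically many bits, we expect at most quasi-polynomial hardness from this construction.
- It is a worst-case statement over patterns, and the constant $c$ is small. We do not determine the requirement when $n$ or $1/\varepsilon$ is a large power of $m$.
- It uses binary labels observed at most once. Independent repeated observations of an entry reveal information about $M_e^2$, and our proof does not cover that model.

## References

Abascal J, Guruswami V, Kothari PK (2021) Strongly refuting all semi-random Boolean CSPs. *SODA*.

Barak B, Moitra A (2016) Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

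Cai TT, Zhou WX (2016) Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics* 10.

Davies EB (1987) Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics* 109.

Farias VF, Li AA (2019) Learning preferences with side information. *Management Science* 65, and its e-companion.

Foster DJ, Risteski A (2019) Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. *COLT*.

Gillis N, Glineur F (2011) Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications* 32.

Hardt M, Meka R, Raghavendra P, Weitz B (2014) Computational limits for matrix completion. *COLT*.

Holmgren J, Wein AS (2021) Counterexamples to the low-degree conjecture. *ITCS*.

Hopkins SB (2018) *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

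Hsieh JT, Kothari PK, Mohanty S (2023) A simple and sharper proof of the hypergraph Moore bound. *SODA*.

Klopp O (2014) Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.

Koltchinskii V, Lounici K, Tsybakov AB (2011) Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* 39.

Negahban S, Wainwright MJ (2012) Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *Journal of Machine Learning Research* 13.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Schramm T, Wein AS (2022) Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50.

Srebro N, Shraibman A (2005) Rank, trace-norm and max-norm. *COLT*.

Tropp JA (2016) The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.

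Zhang Y, Wainwright MJ, Jordan MI (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
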